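\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\trand}{\tau_{\mathrm{rand}}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\pos}{\mathrm{pos}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Derandomizing the Random Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Gibbs sampler on $n$ sites needs randomness to choose which site to update. The usual systematic scan can have a relaxation time of order $n^2$ times that of the random scan. We construct an explicit periodic order, depending only on $n$ and an accuracy $\epsilon$, whose relaxation time for \emph{every} target distribution is at most $1+\epsilon$ times that of the random scan, plus an additive term. For fixed $\epsilon$ this term is $n^{O(\log\log n)}$, whatever the target and the size of the state space. With a polynomial additive term, the factor is $O(n^{\delta})$ for any fixed $\delta>0$. For slowly mixing chains, we show that the best factor a fixed order can approach is exactly $1-1/n$. The same orders work for block coordinate descent on quadratics and for alternating projections in Hilbert space. The proofs treat the states of one deterministic run as a classroom of learners, partitioned by the updates they are about to receive.
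\end{abstract}

\section{Introduction}

Many iterative methods repeatedly apply one of $n$ simple updates. Examples include the Gibbs sampler \cite{geman}, coordinate descent \cite{leventhal}, and the Kaczmarz method \cite{strohmer}. The \emph{random scan} draws each update independently and uniformly, and a single spectral gap governs its speed. A deterministic order is much harder to analyze, because the current state may be correlated with the updates that come next.

\paragraph{Systematic scans}
The standard deterministic order repeats $1,\dots,n$. It was conjectured to be comparable to the random scan, at least for important classes of targets \cite{diaconis,levin}, but the two can differ by polynomial factors \cite{roberts,he}. Improving on \cite{chlebicka}, Gaitonde and Mossel \cite{gaitonde} showed that its relaxation time, counted in single updates, is at most $O(n^2)$ times that of the random scan, and that this is sharp. Kwon \cite{kwon} treats more general component-wise chains, with the same order $n^2$ for Gibbs updates. For coordinate descent, Sun and Ye \cite{sunye} proved that the factor $n^2$ occurs and persists as the condition number tends to infinity.

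\paragraph{Other deterministic scans}
Sun and Ye asked whether some deterministic method comes close to the randomized one. Xiao, Xiao, and Sun \cite{xiao} took up this question and showed that sweeping back and forth also loses $n^2$. Gaitonde and Mossel raised the related problem of understanding which deterministic sequences of site updates mix. Their bound covers general sequences, but it gives no factor below $n^2$, even for a typical random sequence once that sequence is fixed. Greedy rules do not help a sampler, since the state to be improved is the unobserved law of the chain. Expander-based scans \cite{alev} save random bits but remain random. To our knowledge, no order that is fixed before the problem is seen was known to guarantee a factor $o(n^2)$.

\subsection{Overview of our Approach}

We study the strictest form of the question: the order may depend on $n$, but not on the updates, the starting point, or the dimension.

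The theme of one sequence serving many learners comes from the classroom teaching model of Yeo et al.\ \cite{yeo}. When many linear learners receive the same example, the drop in their mean squared error is a linear function of their second-moment matrix. Yeo et al.\ use the top component of this matrix to choose an example. Our scan cannot choose, and our accounting, though similar, runs in the other direction: a small drop constrains all components at once. We proceed in two steps:
\begin{enumerate}[label=(\roman*)]
\item we cut one run into lessons, and regard the state at the start of each lesson as a student;
\item we partition this class by the updates its students will receive later, and show that the group means cannot anticipate those updates.
\end{enumerate}
The class mean then follows the random scan, and its progress telescopes along the run.

The lessons come from the polynomial construction of bounded independence \cite{joffe}. Running through the whole period of a small generator is familiar from quasi-Monte Carlo MCMC \cite{owen}. Sorting Fourier coefficients by an extreme variable is a device of Forbes and Kelley \cite{forbes}, and dimension-free pseudorandomness for matrix products appears in \cite{rozenman,hoza}. These generators control an average over seeds from a common starting point. We run the seeds one after another, so the starting point depends on the seed. Step (ii) handles this dependence.

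\paragraph{Contributions}
We first give a simple scan of fewer than $2n$ sweeps that lowers the factor $n^2$ to $O(n)$, with an additive term $O(n^3)$ (Theorem~\ref{thm:stride}). Our main result lowers the factor to $O(n^\delta)$ with a polynomial additive term, and to $1+\epsilon$ with an additive term $n^{O(\log\log n)}$ (Theorem~\ref{thm:main}). We then show that the optimal asymptotic factor for projections is $1-1/n$ (Theorem~\ref{thm:exact}), and that no scan of period $O(n)$ has a bounded factor (Theorem~\ref{thm:short}).

\section{The Model}

\paragraph{Notation}
Let $n\ge2$ and $[n]:=\{1,\dots,n\}$. The space $\HH$ is a real Hilbert space of arbitrary, possibly infinite, dimension. We write $\preceq$ for the order on self-adjoint operators, and $\norm{z}_B^2:=\ip{z}{Bz}$ for $B\succeq0$.

\paragraph{Updates}
We are given self-adjoint operators $P_i=I-Q_i$ on $\HH$ with $0\preceq Q_i\preceq I$, for $i\in[n]$. The state $w\in\HH$ is the current error, and update $i$ replaces it by $P_iw$. For the Gibbs sampler with target $\pi$, the space $\HH$ consists of the mean-zero functions in $L^2(\pi)$. The state is the density of the current law minus one, and $P_i$ is the conditional expectation given all sites but $i$. In this case each $P_i$ is an orthogonal projection.

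\paragraph{Random scan}
Put $H:=\sum_iQ_i$. The gap and the relaxation time of the random scan are
\[
\gamma:=1-\Big\|\frac1n\sum_{i=1}^nP_i\Big\|,\qquad \trand:=\frac1\gamma .
\]
We assume $\gamma>0$. Note that $H\succeq n\gamma I$.

\paragraph{Fixed scans}
A \emph{scan} is a word $\sigma=(i_1,\dots,i_L)$ over $[n]$, repeated periodically. A \emph{sweep} is a stretch of $n$ steps that uses every letter once. We define
\[
M_\sigma:=P_{i_L}\cdots P_{i_1},\qquad \tau(\sigma):=\frac{L}{1-\norm{M_\sigma}} .
\]
After $t$ updates, where $t$ is a multiple of $L$, the norm of any error has been multiplied by at most $e^{-t/\tau(\sigma)}$.

\paragraph{Objective}
We seek one word $\sigma$ such that, for every $\HH$ and all updates,
\begin{equation}\label{eq:objective}
\tau(\sigma)\le F\cdot\trand+T .
\end{equation}
The factor $F$ should be as small as possible, and neither $F$ nor $T$ may depend on the problem. For the systematic scan, $F$ has order at least $n^2$ however large $T$ is.

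\section{Strided Scanning}

\paragraph{Scan construction}
Take a prime $q$ with $2n<q<4n$, and let $K:=(q-1)/2$. The \emph{strided scan} consists of $K$ sweeps. In sweep $a\in[K]$, the letter at step $t\in[K]$ is the distance from $at$ to the nearest multiple of $q$. Letters larger than $n$ are skipped. The period is $L=nK<2n^2$.

\begin{theorem}\label{thm:stride}
For every $\HH$ and all updates, the strided scan satisfies
$\tau(\sigma)\le\max\{24\,n\,\trand,\ 12\,n^3\}$.\footnote{All proofs appear in the Appendix.}
\end{theorem}

\begin{remark}
A single-site Gibbs sampler has $\trand\ge n$, as a function of one site shows. Hence the bound of Theorem~\ref{thm:stride} is always $O(n^2\trand)$, and it gains a factor $n$ once $\trand\ge n^2$.
\end{remark}

The proof puts all the states of a run in one class and groups them by their next update. Each group mean is nearly fixed by its own update, and the strides force all group means to be close together.

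\section{Polynomial Scanning}

To remove the remaining factor $n$, we group the states by several future updates at once.

\paragraph{Scan construction}
Algorithm~\ref{alg:ps} has one \emph{lesson} for each polynomial of degree less than $2k$ over a prime field. The lesson lists the values of the polynomial, with a short \emph{review} before and after. The second half of the period mirrors the first. Thus $M_\sigma$ is positive semidefinite, and for a Gibbs sampler one period is a reversible Markov kernel. There are $N:=2q^{2k}$ lessons, and
\begin{equation}\label{eq:length}
L=N(q+4nR)\le(1+\eta)Nq,\qquad q=O(n^3/\eta^3).
\end{equation}
The word need not be stored, since each letter is computed from a counter by $O(k)$ operations modulo $q$.

\begin{algorithm}[h]
\caption{PS: Polynomial scan (one period)}\label{alg:ps}
\begin{algorithmic}
\STATE {\bfseries Input:} number of updates $n$; accuracy $\eta\in(0,1/2]$; depth $k\ge1$
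\STATE $R\leftarrow\lceil32n^2/\eta^2\rceil$;\quad $q\leftarrow$ the least prime with $q\ge4nR/\eta$
\STATE $\iota(x)\leftarrow1+(x\bmod n)$ for $x\in\F_q=\{0,\dots,q-1\}$
\STATE $\mathit{review}\leftarrow$ the word $(1,\dots,n,n,\dots,1)$ repeated $R$ times
\FOR{each of the $q^{2k}$ polynomials $f$ over $\F_q$ of degree less than $2k$}
\STATE Output $\mathit{review}$, then $\iota(f(1)),\dots,\iota(f(q))$, then $\mathit{review}$
\ENDFOR
\STATE Output all of the above once more, in reverse order
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\sigma$ be the scan of Algorithm~\ref{alg:ps}. The following hold for every $\HH$ and all updates.
\begin{enumerate}[label=(\alph*)]
\item Let $\eta=1/2$ and $k\ge1$. Then $L=n^{O(k)}$ and, for an absolute constant $C$,
\[
\tau(\sigma)\le C\,n^{6/2^k}\,\trand+5L^2 .
\]
\item Let $\epsilon\in(0,1]$, $\eta=\epsilon/10$, and $k=1+\lceil\log_2\log_2q\rceil+\lceil\log_{4/3}(14/\eta^2)\rceil$. Then
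\[
\tau(\sigma)\le(1+\epsilon)\,\trand+5L^2 .
\]
For fixed $\epsilon$, we have $L=n^{O(\log\log n)}$.
\end{enumerate}
\end{theorem}

\paragraph{Choice of depth $k$}
Let $\Delta$ be the average drop of the squared error in one lesson. The proof introduces a quantity $b_d$ that measures how strongly the students' states are correlated with $d$ of their future updates. At the deepest level, only the crude bound $b_k\le3q\Delta$ is available. The key step is the recursion
\[
b_d\le\frac{\eta^2}{4}\Delta+\min\Big\{\sqrt{6\Delta\, b_{d+1}},\ \frac34\,b_{d+1}\Big\}.
\]
The square root removes the factor $q$ within $\log_2\log_2q$ levels. A further $O(\log(1/\eta))$ levels then make $b_1$ negligible.

\section{The Price of a Fixed Order}

We now restrict attention to orthogonal projections and determine the best factor in Eq.~\eqref{eq:objective}. Define
\[
\loss(\sigma):=\lim_{g\downarrow0}\ \sup\Big\{\frac{\tau(\sigma)}{\trand}:\ P_1,\dots,P_n\text{ are orthogonal projections with }0<\gamma\le g\Big\}.
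\]
The systematic scan has loss $\Theta(n^2)$ \cite{sunye,gaitonde}.

\begin{theorem}\label{thm:exact}
For every $n\ge2$, we have $\inf_\sigma\loss(\sigma)=1-1/n$.
\end{theorem}

\begin{theorem}\label{thm:short}
For every constant $c\ge1$, the least loss among scans of period $L\le cn$ tends to infinity with $n$.
\end{theorem}

Both lower bounds use the matrix of Sun and Ye \cite{sunye}. They also hold within the class of Gibbs samplers. Indeed, the projections we use describe the action of a Gaussian Gibbs sampler on linear functions, and linear functions attain its random-scan gap \cite{amit}.

\begin{remark}
A constant factor in Eq.~\eqref{eq:objective} requires an additive term. A product measure has $\trand=n$, while $\tau(\sigma)\ge L$ always. Taking $T=0$ would therefore force $L\le Fn$, which Theorem~\ref{thm:short} excludes for constant $F$ and large $n$.
\end{remark}

\section{Applications}

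\paragraph{Gibbs sampling}
On a finite state space, the sampler is within total variation distance $\delta$ of $\pi$ after $L+\tau(\sigma)\log\big(1/(\delta\sqrt{\pi_{\min}})\big)$ updates. This is the usual spectral mixing bound of the random scan, with $\tau(\sigma)$ in place of $\trand$. Theorems~\ref{thm:stride} and~\ref{thm:main} also cover block updates, and Metropolis-within-Gibbs updates with positive semidefinite kernels, such as lazy ones.

\paragraph{Coordinate descent}
For a positive definite quadratic with matrix $A$, exact minimization over a block is an orthogonal projection of the error in the $A$-inner product. If the diagonal blocks are normalized to be identities, then $\trand=n/\lambda_{\min}(A)$, whatever their sizes. With scalar blocks, the polynomial scan reaches relative error $\delta$ in
\[
O\Big(\big(n^2/\lambda_{\min}(A)+n^{O(\log\log n)}\big)\log(1/\delta)\Big)
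\]
operations. The first term is the complexity of randomized coordinate descent. For the cyclic order it is $n^4/\lambda_{\min}(A)$ \cite{sunye}.

\paragraph{Teaching without observation}
Consider the gradient learners of \cite{yeo}, without the projection step, and a pool of $n$ correctly labeled examples $x_i$ spanning the feature space. A learner with rate $\alpha\le1/\max_i\norm{x_i}^2$ has $Q_i=\alpha x_ix_i^\top$. One order then gives every such learner the guarantee of Theorem~\ref{thm:main}, each with its own $\trand$. The order uses no knowledge of the examples, the rates, or the states.

\section{Conclusion}

One explicit deterministic order matches the relaxation time of the random scan for every Gibbs sampler, up to a factor $1+\epsilon$ and an additive term independent of the target. The factor $n^2$ is therefore a property of particular orders and not of determinism. Our additive term is large, so Theorem~\ref{thm:main} is informative only for slowly mixing chains. For rapidly mixing ones, Theorem~\ref{thm:stride} is the better bound. We do not know whether a constant factor can be combined with a polynomial additive term.

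\appendix
\section{Proofs}

The first lemma is standard. Its first part is the operator form of the one-step progress estimate in \cite{yeo}. Its second part is the usual estimate for one sweep (\emph{cf.} \cite{gaitonde}).

\begin{lemma}\label{lem:progress}
Let $w_t=P_{i_t}w_{t-1}$ and $y_t:=Q_{i_t}^{1/2}w_{t-1}$. Then
\begin{equation}\label{eq:progress}
\norm{w_{t-1}-w_t}^2\le\norm{y_t}^2\le\norm{w_{t-1}}^2-\norm{w_t}^2 .
\end{equation}
If $i_1,\dots,i_n$ is a sweep, then
\begin{equation}\label{eq:sweep}
\ip{w_n}{Hw_n}\le n^2\big(\norm{w_0}^2-\norm{w_n}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:progress} follows from $Q_i^2\preceq Q_i\preceq2Q_i-Q_i^2$. Since $Q_{i_t}^{1/2}w_t=P_{i_t}y_t$, we have
\[
\|Q_{i_t}^{1/2}w_n\|\le\norm{y_t}+\norm{w_n-w_t}\le\sum_{s=1}^n\norm{y_s}.
\]
Square, apply Cauchy--Schwarz and Eq.~\eqref{eq:progress}, and sum over $t\in[n]$.
\end{proof}

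\subsection{Proof of Theorem~\ref{thm:stride}}

Put $Q_i:=0$ for $n<i\le K$, so that skipped letters become idle steps. Identify $[K]$ with the group $\Gamma=\F_q^\times/\{\pm1\}$. The letter at step $t$ of sweep $a$ is then the product $at\in\Gamma$.

Run one period from a unit vector $w$, and let $\Delta:=1-\norm{M_\sigma w}^2$. Let $w_{a,t}$ and $w_{a,t+1}$ be the states before and after step $t$ of sweep $a$, and put $\delta_{a,t}:=w_{a,t}-w_{a,t+1}$. The group means and the class mean are
\[
v_i:=\frac1K\sum_{at=i}w_{a,t},\qquad v:=\frac1K\sum_{i\in\Gamma}v_i .
\]
All $K$ members of group $i$ receive update $i$. By convexity and Eq.~\eqref{eq:progress},
\begin{equation}\label{eq:group}
\sum_i\|Q_i^{1/2}v_i\|^2\le\frac{\Delta}{K}\le\frac\Delta2 .
\end{equation}

\paragraph{The group means are close}
Let $\chi$ be a nontrivial character of $\Gamma$, that is, a nontrivial even Dirichlet character modulo $q$. Put $C_\chi(t):=\sum_{s=1}^t\chi(s)$. Evenness gives $C_\chi(q-1-t)=-C_\chi(t)$. Hence $C_\chi(K)=0$, and $C_\chi$ has mean zero modulo $q$. The discrete derivative of $C_\chi$ is $\chi$, whose Gauss sums at nonzero frequencies have modulus $\sqrt q$. Parseval's identity modulo $q$ therefore gives
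\[
\sum_{t=1}^K|C_\chi(t)|^2=\frac12\sum_{j=1}^{q-1}\frac1{4\sin^2(\pi j/q)}=\frac{q^2-1}{24}=\frac{K(K+1)}6 .
\]
In the complexification of $\HH$, we have
\begin{align}
\sum_i\norm{v_i-v}^2
&\overset{(i)}{=}\frac1{K^3}\sum_{\chi\ne1}\Big\|\sum_{a,t}\chi(a)\chi(t)\,w_{a,t}\Big\|^2
\overset{(ii)}{=}\frac1{K^3}\sum_{\chi\ne1}\Big\|\sum_tC_\chi(t)\sum_a\chi(a)\,\delta_{a,t}\Big\|^2\nonumber\\
&\overset{(iii)}{\le}\frac{K+1}{6K^2}\sum_t\sum_{\chi}\Big\|\sum_a\chi(a)\,\delta_{a,t}\Big\|^2
\overset{(iv)}{=}\frac{K+1}{6K}\sum_{a,t}\norm{\delta_{a,t}}^2\le\frac\Delta4 ,\label{eq:close}
\end{align}
where $(i)$ and $(iv)$ are Parseval's identity on $\Gamma$, $(ii)$ is summation by parts, and $(iii)$ is Cauchy--Schwarz. By Eqs.~\eqref{eq:group} and~\eqref{eq:close} and the triangle inequality,
\begin{equation}\label{eq:meanenergy}
n\gamma\norm v^2\le\sum_i\|Q_i^{1/2}v\|^2\le\Big(\frac1{\sqrt2}+\frac12\Big)^2\Delta\le\frac32\Delta .
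\end{equation}

\paragraph{The class mean is not small}
We use a drift estimate in the spirit of \cite{sakai}. Some sweep lowers the squared norm by at most $\Delta/K$. By Eq.~\eqref{eq:sweep}, its final state $x$ satisfies $\ip x{Hx}\le n^2\Delta/K$. Each letter occurs $K$ times in the period. So every state $w'$ of the run satisfies
\[
|\ip{x}{w'-x}|\le\sum_{a,t}\|Q_{at}^{1/2}x\|\,\|Q_{at}^{1/2}w_{a,t}\|\le\sqrt{K\ip x{Hx}\,\Delta}\le n\Delta .
\]
Since $1-\Delta\le\norm x^2\le1$, averaging over the class gives $\norm v\ge\ip xv\ge1-(n+1)\Delta$.

If $\Delta\le1/(2n+2)$, then $\norm v\ge1/2$, and Eq.~\eqref{eq:meanenergy} yields $\Delta\ge n\gamma/6$. As $w$ was arbitrary,
\[
2(1-\norm{M_\sigma})\ge1-\norm{M_\sigma}^2\ge\min\Big\{\frac{n\gamma}6,\ \frac1{2n+2}\Big\}.
\]
The theorem follows from $L\le2n^2$ and $8n^2(n+1)\le12n^3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $x\in\F_q$, write $Q_x$ and $P_x$ for $Q_{\iota(x)}$ and $P_{\iota(x)}$. Let $\E_x$ be the uniform average over $\F_q$, and put $G:=\E_xQ_x$. Under $\iota$, each letter has probability within $1/q$ of $1/n$, and $n/q\le\eta/2$. Hence
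\begin{equation}\label{eq:G}
(1-\eta/2)\gamma I\preceq G\preceq I,\qquad Q_x\preceq2nG,\qquad G\preceq\frac2nH .
\end{equation}
We measure correlations in the norm defined by
\[
B:=\big(I+(4nG)^{-1}\big)^{-1}.
\]
This operator commutes with $G$, and it satisfies $B\preceq I$ and $B\preceq4nG\preceq8H$.

\paragraph{One step for a partitioned class}
In the next lemma, $\varphi+\psi(x)$ plays the role of the mean of the group that is about to receive update $x$.

\begin{lemma}\label{lem:step}
Let $\varphi\in\HH$, and let $\psi:\F_q\to\HH$ satisfy $\E_x\psi(x)=0$. Define $\varphi'$ and $r,s\ge0$ by
\[
\varphi':=\E_xP_x(\varphi+\psi(x)),\qquad r^2:=\E_x\|Q_x^{1/2}(\varphi+\psi(x))\|^2,\qquad s^2:=\E_x\norm{\psi(x)}_B^2 .
\]
Then
\begin{align}
\norm{\varphi'}_B^2-\norm\varphi_B^2&\le\min\Big\{\sqrt6\,rs,\ \frac34s^2\Big\},\label{eq:stepB}\\
\norm{\varphi'}^2&\le e^{-2(1-\eta)\gamma}\norm\varphi^2+\frac3\eta s^2 .\label{eq:stepmean}
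\end{align}
\end{lemma}

\begin{proof}
Put $g:=G^{-1/2}\,\E_xQ_x(\varphi+\psi(x))$ and $\xi:=G^{-1/2}\,\E_xQ_x\psi(x)$. Then $\varphi'=\varphi-G^{1/2}g$ and $g=G^{1/2}\varphi+\xi$. For every $z\in\HH$, Cauchy--Schwarz gives
\[
\langle G^{1/2}z,g\rangle=\E_x\langle Q_x^{1/2}z,\,Q_x^{1/2}(\varphi+\psi(x))\rangle\le\|G^{1/2}z\|\,r ,
\]
so $\norm g\le r$.

Next we bound $\xi$. From $Q_x\preceq2nG$ we get $Q_x^{1/2}G^{-1}Q_x^{1/2}\preceq2nI$, and so
\[
Q_xB^{-1}Q_x=Q_x^2+\frac1{4n}Q_xG^{-1}Q_x\preceq\frac32Q_x .
\]
Since $B^{-1}\succeq I$, it follows that
\[
\E_x\norm{(Q_x-G)z}_{B^{-1}}^2=\E_x\norm{Q_xz}_{B^{-1}}^2-\norm{Gz}_{B^{-1}}^2\le\big\langle z,\,G(\tfrac32I-G)z\big\rangle .
\]
Because $\psi$ has mean zero,
\[
\langle G^{1/2}z,\xi\rangle=\E_x\ip{(Q_x-G)z}{\psi(x)}\le s\,\big\|(\tfrac32I-G)^{1/2}G^{1/2}z\big\| .
\]
This holds for all $z$, and therefore
\begin{equation}\label{eq:xi}
\big\|(\tfrac32I-G)^{-1/2}\xi\big\|\le s,\qquad\text{and in particular}\qquad\norm\xi^2\le\tfrac32s^2 .
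\end{equation}

Using $G^{1/2}\varphi=g-\xi$ and $BG=GB$, we obtain
\[
\norm{\varphi'}_B^2-\norm\varphi_B^2=2\ip{B\xi}{g}-\ip{g}{B(2I-G)g}.
\]
Dropping the last term bounds this by $2\norm\xi\norm g\le\sqrt6\,rs$. Maximizing over $g$ instead bounds it by $\ip{\xi}{B(2I-G)^{-1}\xi}$. By Eq.~\eqref{eq:xi} and $B\preceq I$, the latter is at most
\[
s^2\max_{0\le h\le1}\frac{3/2-h}{2-h}=\frac34s^2 .
\]
This proves Eq.~\eqref{eq:stepB}.

Finally, $\varphi'=(I-G)\varphi-G^{1/2}\xi$. Applying Young's inequality to the cross term gives
\[
\norm{\varphi'}^2\le\ip{\varphi}{(I-G)^2(I+\eta G)\varphi}+(1+1/\eta)\norm\xi^2 .
\]
For $h$ in the spectrum of $G$, Eq.~\eqref{eq:G} gives $(1-h)^2(1+\eta h)\le e^{-(2-\eta)h}\le e^{-2(1-\eta)\gamma}$. Together with Eq.~\eqref{eq:xi}, this proves Eq.~\eqref{eq:stepmean}.
\end{proof}

\paragraph{The classroom}
Write $M:=M_\sigma$, and run one period from a unit vector $w$. For $j\in[N]$, let $U_j$ be the state at the start of lesson $j$. Thus $U_1=w$, and we put $U_{N+1}:=Mw$. The symbol $\E$ denotes the average over the students $j\in[N]$, and we suppress the dependence on $j$ where possible.

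Let $X_1,\dots,X_q\in\F_q$ be the polynomial values of a lesson, in the order in which they are used. By Lagrange interpolation, any at most $2k$ of them are independent and uniform over each half of the period, and hence under $\E$. A review applies $S^R$, where $S:=P_1\cdots P_nP_n\cdots P_1$ satisfies $0\preceq S\preceq I$. Define
\[
Z_0:=S^RU_j,\qquad Z_t:=P_{X_t}Z_{t-1},\qquad Y_t:=Q_{X_t}^{1/2}Z_{t-1},
\]
so that $U_{j+1}=S^RZ_q$. The progress of the class is
\[
\Delta:=\E\big(\norm{U_j}^2-\norm{U_{j+1}}^2\big)=\frac{1-\norm{Mw}^2}{N}.
\]
Averaging Eq.~\eqref{eq:progress} over the class gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^q\E\norm{Z_{t-1}-Z_t}^2\le\sum_{t=1}^q\E\norm{Y_t}^2\le\Delta .
\end{equation}

The drops $\|S^mU_j\|^2-\|S^{m+1}U_j\|^2=\langle U_j,S^{2m}(I-S^2)U_j\rangle$ are nonincreasing in $m$. So the last sweep of the opening review accounts for at most a fraction $1/R$ of the progress made in the lesson. By Eq.~\eqref{eq:sweep} and $B\preceq8H$,
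\begin{equation}\label{eq:start}
\E\norm{Z_0}_B^2\le\frac{8n^2}{R}\Delta\le\frac{\eta^2}4\Delta .
\end{equation}

\paragraph{Partitioning by future updates}
Fix real functions $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ on $\F_q$ that are orthonormal under $\E_x$. A \emph{pattern} is a vector $a\in\{0,\dots,q-1\}^q$. Let $|a|$ be the number of its nonzero entries and $\first(a)$ the position of the first one, with $\first(0):=q+1$. Put $\chi_a:=\prod_t\chi_{a_t}(X_t)$.

The functions $\chi_a$ with $|a|\le k$ are orthonormal under $\E$, since a product of two of them involves at most $2k$ of the $X_t$. Bessel's inequality gives, for every $V:[N]\to\HH$,
\begin{equation}\label{eq:bessel}
\sum_{|a|\le k}\norm{\E[\chi_aV]}^2\le\E\norm V^2 ,
\end{equation}
and the same holds for $\norm\cdot_B$. Define
\[
\varphi_t^a:=\E[\chi_aZ_t],\qquad b_d:=\sum_{|a|=d}\big\|\varphi^a_{\first(a)-1}\big\|_B^2\quad(1\le d\le k).
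\]

\begin{lemma}\label{lem:chain}
We have $b_k\le3q\Delta$. For $1\le d<k$,
\begin{equation}\label{eq:chain}
b_d\le\frac{\eta^2}4\Delta+\min\Big\{\sqrt{6\Delta\,b_{d+1}},\ \frac34b_{d+1}\Big\}.
\end{equation}
Moreover, with $\rho:=e^{-2(1-\eta)q\gamma}$,
\begin{equation}\label{eq:classmean}
\norm{\E Z_q}^2\le\rho\norm{\E Z_0}^2+\frac3\eta b_1 .
\end{equation}
\end{lemma}

\begin{proof}
For $|a|=k$, telescoping, Cauchy--Schwarz, and $B\preceq I$ give
\[
\big\|\varphi^a_{\first(a)-1}\big\|_B^2\le2\norm{\varphi_0^a}_B^2+2q\sum_{t=1}^q\norm{\E[\chi_a(Z_{t-1}-Z_t)]}^2 .
\]
Sum over $a$ and use Eqs.~\eqref{eq:budget}--\eqref{eq:bessel}. This yields $b_k\le(\eta^2/2+2q)\Delta\le3q\Delta$.

Now let $0\le d<k$, $|a|=d$, and $1\le t<\first(a)$. Write $a+ce_t$ for the pattern obtained from $a$ by setting entry $t$ to $c$. Since $X_t$ is uniform, expanding in the basis $\chi_c$ gives
\[
\zeta(x):=\E[\chi_aZ_{t-1}\mid X_t=x]=\sum_{c=0}^{q-1}\chi_c(x)\,\varphi_{t-1}^{a+ce_t}.
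\]
All students with $X_t=x$ receive the same update. By linearity,
\[
\varphi_t^a=\E_xP_x\zeta(x),\qquad Q_x^{1/2}\zeta(x)=\E[\chi_aY_t\mid X_t=x].
\]
So Lemma~\ref{lem:step} applies with $\varphi=\varphi_{t-1}^a$, $\psi=\zeta-\varphi$, and $\varphi'=\varphi_t^a$. By Parseval's identity on $\F_q$, its parameters are
\[
r_{a,t}^2=\sum_{c=0}^{q-1}\norm{\E[\chi_{a+ce_t}Y_t]}^2,\qquad s_{a,t}^2=\sum_{c=1}^{q-1}\big\|\varphi_{t-1}^{a+ce_t}\big\|_B^2 .
\]
Summing over all pairs $(a,t)$ with $|a|=d$ and $1\le t<\first(a)$, we get
\begin{equation}\label{eq:sums}
\sum_{a,t}r_{a,t}^2\overset{(i)}{\le}\Delta,\qquad\sum_{a,t}s_{a,t}^2\overset{(ii)}{=}b_{d+1}.
\end{equation}
For $(i)$, fix $t$. The patterns $a+ce_t$ are distinct and have at most $k$ nonzero entries, so Eqs.~\eqref{eq:bessel} and~\eqref{eq:budget} apply. For $(ii)$, every pattern $a'$ with $|a'|=d+1$ equals $a+ce_t$ for exactly one such triple with $c\ge1$, and this triple has $t=\first(a')$.

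If $d\ge1$, sum Eq.~\eqref{eq:stepB} over the same pairs. The left side telescopes to $b_d-\sum_{|a|=d}\norm{\varphi_0^a}_B^2$, and the subtracted sum is at most $\eta^2\Delta/4$ by Eqs.~\eqref{eq:start} and~\eqref{eq:bessel}. Eq.~\eqref{eq:sums} and Cauchy--Schwarz bound the right side, which proves Eq.~\eqref{eq:chain}.

If $d=0$, then $\varphi_t^0=\E Z_t$. Iterating Eq.~\eqref{eq:stepmean} over $t=1,\dots,q$ and using $(ii)$ proves Eq.~\eqref{eq:classmean}.
\end{proof}

\paragraph{Solving the recursion}
Since $1/4+\sqrt{42}<7$, downward induction with the square-root bound in Eq.~\eqref{eq:chain} gives
\[
b_d\le7q^{2^{d-k}}\Delta\qquad(1\le d\le k).
\]
In case (a), set $\beta:=7q^{2^{1-k}}$. In case (b), put $k':=\lceil\log_{4/3}(14/\eta^2)\rceil$. The last display gives $b_{1+k'}\le14\Delta$. The linear bound in Eq.~\eqref{eq:chain} reads $b_d-\eta^2\Delta\le\frac34(b_{d+1}-\eta^2\Delta)$. Applying it $k'$ times gives $b_1\le2\eta^2\Delta$, and we set $\beta:=2\eta^2$. In both cases,
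\[
b_1\le\beta\Delta\qquad\text{and}\qquad\beta\le7q .
\]

\paragraph{From the class back to the run}
Let $u:=\E U_j$ and $u':=\E U_{j+1}$. The reviews are common to all students, so $\E Z_0=S^Ru$ and $u'=S^R\,\E Z_q$. Eq.~\eqref{eq:classmean} therefore gives $\norm{u'}^2\le\rho\norm u^2+3\beta\Delta/\eta$. On the other hand, the lessons are consecutive, so $u-u'=(w-Mw)/N$. Both $u$ and $u'$ have norm at most one. Hence
\begin{equation}\label{eq:telescope}
(1-\rho)\norm u^2\le\frac{2\norm{w-Mw}}N+\frac{3\beta}\eta\Delta .
\end{equation}
By Eq.~\eqref{eq:progress} and Cauchy--Schwarz, $\norm{U_j-w}^2\le LN\Delta$. Also $\norm{U_j}^2\ge1-N\Delta$. Thus
\begin{equation}\label{eq:unorm}
\norm u^2\ge2\ip uw-1=\E\big(\norm{U_j}^2-\norm{U_j-w}^2\big)\ge1-(L+1)N\Delta .
\end{equation}

Put $\theta:=1-\norm M$. Since $M\succeq0$, there is a sequence of unit vectors $w$ with $Mw-(1-\theta)w\to0$. Along it, $\norm{w-Mw}\to\theta$ and $N\Delta\to1-(1-\theta)^2\le2\theta$. Passing to the limit in Eqs.~\eqref{eq:telescope} and~\eqref{eq:unorm} gives
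\[
(1-\rho)(1-4L\theta)\le\frac{2\theta}N\Big(1+\frac{3\beta}\eta\Big).
\]
In particular $\theta>0$. Rearranging, and using $1/(1-e^{-y})\le1+1/y$ for $y>0$ together with Eq.~\eqref{eq:length}, we obtain
\[
\tau(\sigma)=\frac L\theta\le4L^2+2(1+\eta)q\Big(1+\frac{3\beta}\eta\Big)\Big(1+\frac1{2(1-\eta)q\gamma}\Big).
\]
Since $\beta\le7q$, we have $2(1+\eta)q(1+3\beta/\eta)\le66q^2/\eta\le q^3\le L^2$. Therefore
\[
\tau(\sigma)\le\frac{1+\eta}{1-\eta}\Big(1+\frac{3\beta}\eta\Big)\trand+5L^2 .
\]

In case (a), $q\le2048n^3$ by Bertrand's postulate, so the factor is at most $129\,q^{2^{1-k}}\le Cn^{6/2^k}$. In case (b), the factor is $(1+\eta)(1+6\eta)/(1-\eta)$, which is at most $1+10\eta=1+\epsilon$ because $\eta\le1/8$. The bounds on $L$ follow from $L\le3q^{2k+1}$. \qed

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:short}}

\begin{lemma}\label{lem:test}
Let $\sigma$ have period $L$. Choose $m\ge2$ letters and label them $1,\dots,m$. Let $j_1,\dots,j_\ell$ be the subword of $\sigma$ formed by these letters, and assume it is nonempty. For a nonzero $z\in\mathbb R^m$ with $\sum_iz_i=0$, put
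\[
\mathcal E(z):=z_{j_1}^2+\sum_{t=1}^{\ell-1}(z_{j_{t+1}}-z_{j_t})^2 .
\]
Then $\loss(\sigma)\ge2L\norm z_2^2/(n\,\mathcal E(z))$, where the right side is infinite if $\mathcal E(z)=0$.
\end{lemma}

\begin{proof}
For small $\lambda>0$, give $\mathbb R^m$ the inner product defined by $A:=(1-\lambda)\mathbf 1\mathbf 1^\top+\lambda I$. For the chosen letters let $P_ix:=x-(Ax)_ie_i$, and for the others let $P_i:=I$. These are orthogonal projections with $H=A$, so $\gamma=\lambda/n$. A chosen letter $i$ lowers $\norm x_A^2$ by $(Ax)_i^2$.

Start at $z$, where $\norm z_A^2=\lambda\norm z_2^2$ and $(Az)_{j_1}=\lambda z_{j_1}$. After update $j_t$ we have $(Ax)_{j_t}=0$, and hence $(Ax)_i=\lambda(x_i-x_{j_t})$ for all $i$. By induction, $x=z+O(\lambda)$ throughout the period. The total decrease is therefore $\lambda^2\mathcal E(z)+O(\lambda^3)$, which gives
\[
1-\norm{M_\sigma}\le\frac{\lambda\,\mathcal E(z)}{2\norm z_2^2}+O(\lambda^2).
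\]
Now let $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $m=n$ in Lemma~\ref{lem:test}, and average over the unit vectors $z$ with zero sum. The mean of $z_i^2$ is $1/n$, and the mean of $(z_i-z_j)^2$ is $2/(n-1)$ for $i\ne j$. So some such $z$ has $\mathcal E(z)\le2L/(n-1)$. This gives $\loss(\sigma)\ge1-1/n$ for every $\sigma$.

Conversely, the scan of Theorem~\ref{thm:main}(b) has loss at most $1+\epsilon$. Delete every letter of this word that equals its predecessor. For projections, this does not change $M_\sigma$. The values $X_t$ and $X_{t+1}$ are independent and uniform, so they give the same letter with probability at least $1/n$. Thus at least $N(q-1)/n$ letters are deleted. By Eq.~\eqref{eq:length}, the shorter word has loss at most
\[
(1+\epsilon)\Big(1-\frac{q-1}{(1+\eta)\,q\,n}\Big),
\]
which tends to $1-1/n$ as $\epsilon\to0$.
\end{proof}

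\begin{proof}[Proof of Theorem~\ref{thm:short}]
Suppose some letter is missing from $\sigma$. In the example of Lemma~\ref{lem:test} with $m=n$, the remaining projections have a common nonzero fixed vector, so the loss is infinite. We may therefore assume that all letters occur.

At least $n/2$ letters occur at most $2L/n\le2c$ times. Hence at least $n/(4c)$ letters have the same multiplicity $h\le2L/n$. Order these letters by first occurrence, and color each pair by the way its $2h$ occurrences interleave. There are at most $2^{4c}$ colors. By Ramsey's theorem there are $m$ letters all of whose pairs have the same color, where $m\to\infty$ as $n\to\infty$. Label them $1,\dots,m$ in order, and let $\pos(i,p)$ be the position of the $p$-th occurrence of $i$ in their subword. For $i<j$, whether $\pos(i,p)<\pos(j,p')$ holds depends only on $(p,p')$.

We claim that consecutive letters of the subword differ by $0$ or $\pm1$ modulo $m$. Suppose that $\pos(j,p')=\pos(i,p)+1$ with $j\ge i+2$.
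\begin{itemize}
\item Since $i+1<j$, we have $\pos(i+1,p)<\pos(j,p')$, and so $\pos(i+1,p)<\pos(i,p)$. Thus the $p$-th occurrences come in decreasing order of the letters. If $i>1$, then $\pos(i,p)<\pos(1,p)<\pos(j,p')$, which is impossible. Hence $i=1$.
\item Likewise $\pos(i+1,p')>\pos(i,p)$, and so $\pos(i+1,p')>\pos(j,p')$. Thus the $p'$-th occurrences also come in decreasing order. If $j<m$, then $\pos(i,p)<\pos(m,p')<\pos(j,p')$, which is impossible. Hence $j=m$.
\end{itemize}
The case $j\le i-2$ follows by reversing the labels. This proves the claim.

For $m\ge3$, take $z_i:=\sin(2\pi(i-1)/m)$. This vector has zero sum and $\norm z_2^2=m/2$. The subword has length $hm$ and starts with letter $1$, where $z_1=0$. By the claim, $\mathcal E(z)\le hm(2\pi/m)^2$. Lemma~\ref{lem:test} now gives
\[
\loss(\sigma)\ge\frac{Lm^2}{4\pi^2nh}\ge\frac{m^2}{8\pi^2},
\]
which tends to infinity with $n$.
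\end{proof}

\end{document}
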